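# Can Measurement Noise Excite a Heparin Dosing Algorithm? The Exact Regret Exponent of Scenario Generation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heparin is dosed toward a multiple of the patient's baseline clotting time, and a steady dose cannot separate this baseline from the patient's sensitivity to the drug. He and Mintz (2023) handle this uncertainty with a finite set of likelihood-weighted scenarios. Their guarantee assumes sufficiently exciting doses, and they suggest that measurement noise supplies the excitation. We ask whether it does, and at what cost. We study their dynamics in the first-order elimination regime, with Gaussian or Laplace noise and one-step planning. If the dose cap blocks no scenario, noise alone identifies the patient almost surely, but information accumulates only logarithmically. If the cap blocks a scenario, the patient can be overdosed forever. In the first case, after an informative ramp-up, the number of doses set by a wrong scenario exceeds $T$ with probability $T^{-\kappa+o(1)}$, and the expected regret is $T^{1-\kappa+o(1)}$. We find $\kappa$ in closed form. It depends only on ratios of steady-state gains and not on the noise level. Whenever the grid contains a scenario more sensitive than the patient, the regret is eventually at least $T^{15/16}$. This exponent is sharp, and refining the grid drives the regret exponent to one.

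**Keywords:** personalized healthcare, sequential decision making, incomplete learning, large deviations

## 1. Introduction

A decision maker who learns a response curve from her own decisions learns only if those decisions vary. A controller that works well removes most of that variation. Guarantees for adaptive treatment therefore often include an excitation assumption, which is hard to verify because the algorithm itself chooses the doses.

An example is the Predict then Control with $m$ Scenario Generation algorithm (PTC-SGm) of He and Mintz (2023). It places the kinetic parameters of a patient on a finite grid and fits the baseline separately for each grid point. It then minimizes a likelihood-weighted loss. Its asymptotic optimality rests on their Assumption 4, sufficient excitation, which they justify by the noise in laboratory measurements. They also argue that the grid is harmless because it can be made arbitrarily fine. In this paper we determine when noise does excite the algorithm, how fast, and how the answer depends on the grid.

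### 1.1. Dosing Toward an Unknown Baseline

Heparin is monitored through the activated partial thromboplastin time (aPTT). The therapeutic range is 1.5 to 2.5 times the patient's baseline $a$, so the natural target is $2a$. A constant dose $u$ produces a steady aPTT of $a+\beta u$, where $\beta$ is the patient's gain.

A controller that overestimates $\beta$ attributes too much of the aPTT to the drug. It underestimates $a$, aims too low, and reaches the level it aimed for. Every wrong gain thus has a dose at which it looks correct. The only evidence against it comes from small dose changes caused by noise in the estimate of $a$.

### 1.2. Related Literature

The first related stream concerns incomplete learning. Lai and Robbins (1982) showed that greedy least squares can stick at a boundary action; see also den Boer and Zwart (2014) and Keskin and Zeevi (2018). Our result for a blocking cap is an instance of their mechanism. Kaji et al. (2026a,b) prove that Bayesian decision makers with a Gaussian prior on both slope and intercept generically fail to learn. For finitely many fully specified models, Harrison et al. (2012) and Slivkins et al. (2025) identify when greedy rules get stuck, and we borrow the word "decoy" from the latter. Scenario generation is a mixed case, with a discrete slope and a continuous intercept. We show that it behaves like neither pure case.

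The second stream concerns logarithmic self-excitation. Lai and Robbins (1979) showed that stochastic approximation designs have total squared dispersion of order $\log T$. Christopeit and Massmann (2019) and Liu (2026) establish strong consistency in related weakly excited systems. These results describe typical paths, whereas expected regret in our problem is governed by atypical ones.

The third stream concerns large deviations. Our exponent matches a value of the rate function for the drift estimator of an Ornstein–Uhlenbeck process (Florens-Landais and Pham 1999, Bercu et al. 2012). Those theorems do not cover a controller that switches between models and saturates, so we give direct proofs. Fan and Glynn (2021) obtain polynomial regret tails for bandit algorithms by a change of measure, a technique that we also use.

### 1.3. Contributions

1. We decide when PTC-SGm excites itself. Apart from a boundary case, the answer is one inequality involving the dose cap (Theorem 1).
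2. We find the exact exponent of its expected regret and of the tail of its number of wrong doses (Theorem 2). We know of no earlier result of this kind for a greedy controller with a discrete slope and a continuous intercept.
3. We prove a sharp lower bound of $T^{15/16}$ and show that finer grids have worse exponents (Corollary 1).

### 1.4. Paper Overview

Section 2 describes the model and the algorithm. Section 3 studies estimation in closed loop, and Section 4 studies regret. All proofs are in the appendix.

## 2. Model Description

### 2.1. Patient Dynamics

Let $u_t\in[0,U]$ be the dose, $x_t$ the heparin level and $y_t$ the aPTT. Writing $a$ for the baseline $y_b$ of He and Mintz (2023), their model is $x_0=0$ and
$$
\begin{aligned}
x_t&=\max\{\alpha x_{t-1},\,x_{t-1}-k\}+u_t,\\
y_t&=\gamma_1y_{t-1}+(1-\gamma_1)y_{b,t-1}+bx_t,\\
y_{b,t}&=\gamma_2y_{b,t-1}+\gamma_3y_{t-1}+\gamma_4a .
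\end{aligned}
$$
Here $\alpha\in(0,1)$, $b>0$, and the known constants $\gamma_i\in(0,1)$ satisfy $\gamma_2+\gamma_3+\gamma_4=1$.

**Assumption 1.** It is known that $k\ge U$ and that $y_0=y_{b,0}=a$.

By induction $x_t\le U/(1-\alpha)$, so elimination is first-order and $k$ plays no role. We identify a power series with the causal filter having the same coefficients, acting on sequences that vanish for $t\le0$. Then $y_t=a+(Hu)_t$, where
$$
H(z)=\frac{b}{(1-\alpha z)(1-G(z))},\qquad G(z)=\gamma_1z+\frac{(1-\gamma_1)\gamma_3z^2}{1-\gamma_2z}.
$$
Both series have nonnegative coefficients, and $G(1)<1$. Hence $H$ and $1/H$ have exponentially decaying coefficients.

There are $m\ge2$ scenarios $(\alpha_i,b_i)$, with filters $H_i$ and gains $\beta_i=H_i(1)$. The patient follows scenario $\star$.

**Assumption 2.** The numbers $b_i/(1-\alpha_i)$ are distinct, and so are the numbers $b_i/(1+\alpha_i)$. The target is attainable, that is, $0<a<\beta_\star U$. Baselines are fitted over $[0,Y]$, where $Y>a+\beta_mU$, with no other constraint on the fit.

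We order the scenarios so that $\beta_1<\dots<\beta_m$. The function $(1-G)(H_i-H_j)$ has a real linear numerator. Assumption 2 therefore implies that $H_i-H_j$ has no zero on the unit circle for $i\ne j$.

**Assumption 3.** In each period we observe $\tilde y_t=y_t+\sigma\epsilon_t$, with $\sigma>0$ known. The $\epsilon_t$ are independent with density proportional to $e^{-\rho}$, where $\rho(x)=x^2/2$ or $\rho(x)=|x|$.

### 2.2. The Dosing Rule

The first $n\ge1$ doses form a fixed ramp-up. We say that a statement holds *for rich ramp-ups* if, for every $\nu>0$, it holds whenever these doses have sample variance at least $\nu$ and $n$ exceeds a threshold depending on $\nu$ and the model.

After period $t$, scenario $i$ has the profile likelihood
$$
\omega_{i,t}=\max_{c\in[0,Y]}\exp\Big\{-\sum_{s\le t}\rho\Big(\frac{\tilde y_s-c-(H_iu)_s}{\sigma}\Big)\Big\},
$$
attained at $\hat a_{i,t}$. We use one-step planning and the loss $|y_t-2a|$, which performed best in the experiments of He and Mintz. For $t>n$, PTC-SGm then chooses $u_t\in[0,U]$ to minimize
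$$
\sum_i\omega_{i,t-1}\big|(H_iu)_t-\hat a_{i,t-1}\big|=\sum_i b_i\omega_{i,t-1}|u_t-v_{i,t}| .
$$
Here $v_{i,t}$ is the unconstrained dose at which the $i$th term vanishes.

Thus $u_t$ is the projection onto $[0,U]$ of a weighted median of the $v_{i,t}$. We take the median to be one of these points, $v_{J_t,t}$, and among coinciding points we take the index with the largest weight $b_i\omega_{i,t-1}$. We say that scenario $J_t$ *sets* the dose. Each closed half-line starting at a median carries at least half the weight. With $c_0=\min b_i/(m\max b_i)$, this gives the following property.

**(M)** If $J_t=j\ne l$, there is $i\neq l$ such that $\omega_{i,t-1}\ge c_0\omega_{l,t-1}$ and $v_{j,t}$ lies weakly between $v_{l,t}$ and $v_{i,t}$.

We use nothing else about $J_t$. Our results therefore also cover the plug-in rule $J_t\in\arg\max_i\omega_{i,t-1}$.

Let $K_T$ count the periods $t\le T$ whose dose is not set by $\star$, and let $K=\lim_T K_T$. The regret is
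$$
R_T=\mathbb E\sum_{t\le T}|y_t-2a| .
$$

**Proposition 1.** *For every sequence of readings,*
$$
\sum_{t\le T}|(H_\star u)_t-a|\le C\Big(1+K_T+\sum_{t<T}|\hat a_{\star,t}-a|\Big).
$$

The difficulty is that the dose can saturate. The proof handles this with a multiplier argument in the style of Zames and Falb (1968). It also shows that a controller that knows the patient has bounded total loss, which justifies calling $R_T$ a regret.

## 3. Model Parameter Estimation in Closed Loop

Call scenario $j$ *interior* if $(2\beta_j-\beta_\star)U>a$. Every $j\ge\star$ is interior. For interior $j$, put
$$
\theta_j=\frac{\beta_\star}{\beta_j}-1\in(-1,1),\qquad \mu_j=\frac{a}{2\beta_j-\beta_\star}\in(0,U),\qquad a_j=\beta_j\mu_j=\frac a{1-\theta_j}.
$$
The *decoy* $(j,a_j)$ is the patient with scenario $j$ and baseline $a_j$. Its correct dose is $\mu_j$. At that dose both the decoy and the true patient have steady aPTT $2a_j$. Define
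$$
\kappa(\theta)=\begin{cases}\dfrac{\theta^2}{8(1-\theta)},&-1<\theta\le 2/3,\\[2mm] \theta-\dfrac12,&2/3\le\theta<1.\end{cases}
$$

The following heuristic explains the formula and is not used in the proofs. While $j$ sets the doses, the process $\sqrt t(\hat a_{j,t}-a_j)/\sigma$, viewed in the time scale $\log t$, resembles an Ornstein–Uhlenbeck process with reversion rate $\frac12-\theta_j$. Scenario $j$ predicts the rate $\frac12$. The error probability of a likelihood ratio test between the two rates decays with exponent $\kappa(\theta_j)$.

Write $\ell=\log T$ and $N=N(T)=\lceil e^{\sqrt\ell}\rceil$. Call a time $t\ge n$ *contested* if $\omega_{i,t}\ge c_0\omega_{\star,t}$ for some $i\ne\star$. By (M), $J_{t+1}\neq\star$ implies that $t$ is contested. Let $E_{j,T}$ be the event that there is a contested $t\in[T/2,T]$ such that $j$ sets at least $N$ of the doses in $(N,t]$.

**Proposition 2.** *Let $T$ be large and $n\le N$. With constants that do not depend on the ramp-up:*

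*(a) $\mathbb P(E_{j,T})\le T^{-\kappa(\theta_j)}e^{C\sqrt\ell}$ for every interior $j\ne\star$;*

*(b) $\mathbb P(E_{\star,T})\le CN^{-2}$.*

The proof first shows that a contested time forces nearly constant past doses, so that one scenario has set almost all of them. An energy identity then bounds from below the information created by noise, and an exponential supermartingale converts this bound into the exponent.

Sufficient excitation here means that the log likelihood ratio of $(\star,a)$ against every other pair $(i,c)$ tends to infinity.

**Theorem 1.** *(a) Suppose $(2\beta_1-\beta_\star)U>a$. For every ramp-up, almost surely, $K<\infty$, sufficient excitation holds, and*
$$
\sum_{t\le T}(u_t-\mu_\star)^2\sim\frac{\sigma^2}{\beta_\star^2}\log T .
$$

*(b) Suppose $(2\beta_1-\beta_\star)U<a$. For rich ramp-ups, with positive probability $u_t=U$ for all $t>n$ and sufficient excitation fails. In particular $R_T$ grows linearly.*

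In part (b), the least sensitive scenario keeps asking for more heparin than the cap allows. The cap then removes the fluctuations that would have refuted it.

## 4. Regret of Dose Optimization

### 4.1. The Exact Exponent

We first show that the exponent in Proposition 2(a) is attained by the neighbors of the true scenario.

**Proposition 3.** *Let $j=\star\pm1$ be interior. For rich ramp-ups there is $t_0$ such that, for every $\varepsilon>0$,*
$$
\mathbb P\big(J_t=j\text{ on }(t_0,T],\ \ |y_t-2a_j|\le\varepsilon\text{ on }(T/2,T]\big)\ge T^{-\kappa(\theta_j)-o(1)} .
$$
*If $(2\beta_1-\beta_m)U>a$, this holds for every ramp-up.*

The proof changes measure to a decoy whose readings are tilted part of the way toward the true patient. The tilt is small enough that the algorithm keeps choosing $j$.

**Theorem 2.** *Suppose $(2\beta_1-\beta_\star)U>a$, and let $\kappa_\star=\min_{j\ne\star}\kappa(\theta_j)$. For rich ramp-ups,*
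$$
\mathbb P(K>T)=T^{-\kappa_\star+o(1)},\qquad R_T=T^{1-\kappa_\star+o(1)} .
$$
*The upper bounds hold for every ramp-up. If $(2\beta_1-\beta_m)U>a$, so do the lower bounds.*

The number of wrong doses is thus finite almost surely but has infinite mean. The exponent does not depend on $\sigma$, on the $\gamma_i$, or on which of the two noise laws is used.

**Corollary 1.** *Suppose $\star<m$, with no further condition on the cap. For rich ramp-ups, $R_T\ge T^{15/16}$ for all large $T$, and $15/16$ cannot be replaced by a larger constant. If also $\beta_{\star+1}\le(1+h)\beta_\star$, then $R_T\ge T^{1-h^2/8}$ for all large $T$.*

The table evaluates the formulas for several neighboring gains.

| $\beta_j/\beta_\star$ | $0.8$ | $1.1$ | $1.25$ | $2$ | $\to\infty$ |
|---|---|---|---|---|---|
| $\kappa(\theta_j)$ | $1/96$ | $1/1056$ | $1/240$ | $1/48$ | $1/16$ |
| Steady aPTT under $j$, divided by $a$ | $8/3$ | $11/6$ | $5/3$ | $4/3$ | $1$ |

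### 4.2. Managerial Insights

1. *A stable aPTT does not confirm the dose.* A decoy meets its own target, even when that target lies outside the patient's therapeutic range.
2. *Refining the grid has a cost.* Closer neighbors cause smaller dosing errors, but those errors last longer. He and Mintz observed that 10 scenarios sometimes outperform 20 and attributed this to slower discrimination. Theorem 2 quantifies that effect asymptotically, although it does not predict their finite-horizon results.
3. *Deliberate variation is far more effective than noise.* Suppose the doses in periods $r^2$ and $r^2+1$ are overridden by two fixed distinct values, for all large $r$. This is standard forced exploration (Broder and Rusmevichientong 2012). By Lemma 2 below, time $t$ is then contested with probability $O(t^{-2})$. Proposition 1 and Lemma 1 give $R_T=O(\sqrt{T\log T})$ on every grid.

## 5. Conclusion

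Measurement noise excites PTC-SGm when no scenario is blocked by the dose cap, but so weakly that the expected regret is often close to linear. We have determined the exponent exactly. Our proofs do not cover zero-order elimination, other losses, or plans of several doses between readings, such as the six-hour cycles simulated by He and Mintz.

## Appendix. Proofs of the Results in the Text

### A.1. Notation and Tools

Rescale so that $\sigma=1$. Let $\psi=\rho'$ and $\psi_s=\psi(\epsilon_s)$. The $\psi_s$ are independent standard normals or independent random signs. Put $\Delta_s(d)=\rho(\epsilon_s+d)-\rho(\epsilon_s)$, so that $\mathbb Ee^{-\Delta_s(d)}=1$.

For Gaussian noise, $\Delta_s(d)=d\psi_s+d^2/2$. For Laplace noise,
$$
|\Delta_s(d)|\le|d|,\qquad \mathbb E\Delta_s(d)=|d|+e^{-|d|}-1,\qquad|\Delta_s(d)-d\psi_s|\le2|d|\,\mathbf 1\{|\epsilon_s|\le|d|\}.
$$
In both cases $\Delta_s(d)-\mathbb E\Delta_s(d)$ is sub-Gaussian with variance proxy $d^2$.

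We use three standard inequalities.

- *Ville.* A nonnegative supermartingale started at 1 ever reaches $x$ with probability at most $1/x$.
- *Freedman (1975).* A martingale with increments bounded by $R$ ever has $|M_t|\ge x$ and $\langle M\rangle_t\le v$ with probability at most $2\exp\{-x^2/(2v+2Rx)\}$.
- *Hanson–Wright* (Rudelson and Vershynin 2013). For $\boldsymbol\psi=(\psi_s)_{s\le T}$ and any matrix $B$, $\mathbb P(|\boldsymbol\psi^\top B\boldsymbol\psi-\operatorname{tr}B|>x)\le2\exp\{-C^{-1}\min(x^2/\|B\|_{F}^2,\,x/\|B\|)\}$.

To treat the upper and lower bounds together, we allow *tilted* readings
$$
\tilde y_t=a+(H_\star u)_t+\xi_t+\epsilon_t,\qquad \xi_t=\frac{\vartheta_tW_{t-1}}t,\qquad W_t=\sum_{s\le t}(\psi_s+\xi_s).
$$
The $\vartheta_t$ are deterministic with $|\vartheta_t|\le\bar\vartheta<1/2$. The actual patient has $\vartheta_t\equiv0$. Let $W^0_t=\sum_{s\le t}\psi_s$.

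The misfit of the pair $(i,c)$ is the predictable sequence
$$
e_{i,s}(c)=a-c+((H_\star-H_i)u)_s+\xi_s .
$$
Define
$$
F_{i,t}(c)=\sum_{s\le t}\Delta_s(e_{i,s}(c)),\qquad S_{i,t}(c)=\sum_{s\le t}e_{i,s}(c)^2,\qquad Z_{i,t}(c)=W_t^0+\sum_{s\le t}e_{i,s}(c).
$$
Then $\log(\omega_{\star,t}/\omega_{i,t})=\min_{[0,Y]}F_{i,t}-\min_{[0,Y]}F_{\star,t}$.

Constants may depend on the model and on $\bar\vartheta$. In Lemmas 1–3 they depend neither on the ramp-up nor on the sequence $(\vartheta_t)$. We take $T$ large and write $\tilde O(g)$ for a quantity bounded by $C\ell^Cg$. Note that $\tilde O(N^{-\delta})=o(1)$ for every $\delta>0$. All our filters have coefficients $O(\zeta^s)$ for a fixed $\zeta<1$.

Except in Theorem 1(b), the only inequalities we need from Assumption 2 are $0<a<\beta_\star U$ and $Y>\beta_mU$. We may therefore put a decoy in the role of the patient. In Lemmas 1 and 2, any $a\in(0,Y)$ and any predictable doses in $[0,U]$ are allowed.

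### A.2. Preliminary Lemmas

**Lemma 1.** *There is an event $\Omega_T$ of probability at least $1-CT^{-2}$ on which the following hold for all $i$, $t\le T$ and $|c|\le2Y$.*

*(a) $\psi_t=\tilde O(1)$, $\ \sum_{s\le t}\psi_s^2=t+\tilde O(\sqrt t)$, $\ |W_t|+|W_t^0|\le C\sqrt{t\ell}$, and $\sum_{s\le T}(W_s^2+(W_s^0)^2)/s^2\le C\ell$.*

*(b) $C^{-1}S_{i,t}(c)-C\ell\le F_{i,t}(c)\le CS_{i,t}(c)+C\ell$.*

*(c) If $t\ge N$ and $S_{i,t}(c)=\tilde O(1)$, then every minimizer of $F_{i,t}$ over $\mathbb R$ equals $c+Z_{i,t}(c)/t+\tilde O(t^{-3/4})$. Moreover, $\min_{\mathbb R}F_{i,t}\ge F_{i,t}(c)-Z_{i,t}(c)^2/t-1$.*

*Proof.* (a) We have $W_t=\sum_{s\le t}\pi_{t,s}\psi_s$, where $\pi_{t,s}=\prod_{r=s+1}^t(1+\vartheta_r/r)\in(0,(t/s)^{\bar\vartheta}]$. Thus $\sum_s\pi_{t,s}^2\le Ct$. The first and third bounds follow from sub-Gaussian tails, and the second from Hanson–Wright.

The triangular matrix $A=(\pi_{t,s}/t)_{s\le t\le T}$ has $\|A\|_F^2\le C\ell$. It has $\|A\|\le C$ by the Schur test with weights $s^{-1/2}$. Hanson–Wright for $A^\top A$ gives the last bound. The process $W^0$ is the case $\vartheta_t\equiv0$.

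For later use, note that $\pi_{2^r,t}W_t$ is a sub-Gaussian martingale in $t\le2^r$, and that $\pi_{2^r,t}\ge1/2$ for $t>2^{r-1}$. Hence
$$
\mathbb P\Big(\max_{2^{r-1}<t\le2^r}W_t^2/t>x\Big)\le2e^{-x/C}.\tag{1}
$$

(b) For Laplace noise, induction gives $|W_t|\le2t$, so the misfits are bounded. For both noise laws, the compensator of $F_{i,t}(c)$ therefore lies between $S_{i,t}(c)/C$ and $S_{i,t}(c)/2$.

Fix $c$ and a small $\delta>0$. By Ville's inequality, with probability at least $1-T^{-10}$ the martingale part is at most $\delta S_{i,t}(c)+C\ell/\delta$ in absolute value for all $t$. Take a union bound over a grid of mesh $T^{-2}$ in $[-3Y,3Y]$. By (a), $F$ and $S$ are $\tilde O(T)$-Lipschitz in $c$, which extends the bound to all $c$.

(c) This is a representation of the type introduced by Bahadur (1966). Drop the indices $i,t$ and let $\Psi(c)=\sum_{s\le t}\psi(\epsilon_s+e_{i,s}(c))$. Then $-\Psi(c)$ is a subgradient of the convex function $F$ at $c$.

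For Gaussian noise, $\Psi=Z$. For Laplace noise and bounded $d$, the variable $\psi(\epsilon_s+d)-\psi_s-d$ is bounded, with mean $O(d^2)$ and second moment $O(|d|)$. Also $\sum_{s\le t}|e_{i,s}(c)|\le\sqrt{tS(c)}$. Freedman's inequality, with a union bound over the grid and over dyadic values of the variance, gives
$$
|\Psi(c)-Z(c)|\le C\big(S(c)+\ell+\ell^{1/2}t^{1/4}(1+S(c))^{1/4}\big).
$$
Monotonicity of $\Psi$ extends this bound off the grid.

Now let $S(c)=\tilde O(1)$, so that $Z(c)=\tilde O(\sqrt t)$. At $c'=c+Z(c)/t+\delta$ with $|\delta|\le t^{-1/2}$, we have $S(c')=\tilde O(1)$ and $Z(c')=-t\delta$. Hence $\Psi(c')=-t\delta+\tilde O(t^{1/4})$, which locates every minimizer $\check c$. Finally, convexity gives
$$
F(\check c)\ge F(c)-\Psi(c)(\check c-c)=F(c)-Z(c)^2/t-\tilde O(t^{-1/4}).\qquad\blacksquare
$$

By convexity, $\hat a_{i,t}$ is the projection onto $[0,Y]$ of a minimizer over $\mathbb R$.

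**Lemma 2.** *For $i\ne\star$ and $|c|\le2Y$,*
$$
\min_{\bar u\in[0,U]}\sum_{s\le t}(u_s-\bar u)^2\le C+C\sum_{s\le t}(e_{i,s}(c)-\xi_s)^2.\tag{2}
$$
*On $\Omega_T$, the left side is at most $C\ell$ at every contested $t\le T$.*

*Proof.* Let $D=H_\star-H_i$, $\bar u=(c-a)/D(1)$ and $w_s=(u_s-\bar u)\mathbf 1\{1\le s\le t\}$. Then $(Dw)_s=e_{i,s}(c)-\xi_s+O(\zeta^s)$ for $s\le t$, and $(Dw)_s=O(\zeta^{s-t})$ for $s>t$. Since $D$ has no zero on the unit circle, Parseval's identity gives $\|w\|_2\le C\|Dw\|_2$. Projecting $\bar u$ onto $[0,U]$ can only reduce $\|w\|_2$. This proves (2).

At a contested time, some $i\ne\star$ has $F_{i,t}(\hat a_{i,t})\le F_{\star,t}(a)+C$. Since $S_{\star,t}(a)=\sum_{s\le t}\xi_s^2\le C\ell$, Lemma 1(b) gives $S_{i,t}(\hat a_{i,t})\le C\ell$. Now apply (2). $\blacksquare$

For the next lemma, the doses follow the algorithm and $j$ is a fixed interior scenario. Put
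$$
c_i=a+(\beta_\star-\beta_i)\mu_j,\quad \chi_i=\frac{\beta_\star-\beta_i}{\beta_j},\quad d_{i,s}=e_{i,s}(c_i),\quad Z_{i,s}=Z_{i,s}(c_i),\quad z_s=\frac{Z_{j,s-1}}s .
$$
Thus $c_j=a_j$ and $\chi_j=\theta_j$. Call a period $s$ *good* if
$$
s>N,\qquad |z_s|+|\xi_s|\le s^{-2/5},\qquad \max_i|d_{i,s}-\chi_iz_s-\xi_s|\le s^{-2/3}.
$$
Being good is a predictable property. Define
$$
M_r=\sum_{\text{good }s\le r}z_s\psi_s,\qquad V_r=\sum_{\text{good }s\le r}z_s^2,\qquad B_{i,r}=\sum_{\text{other }s\le r}\Delta_s(d_{i,s}).
$$

**Lemma 3.** *Let $n\le N$. On a subevent of $\Omega_T$ of probability at least $1-CT^{-2}$, every $t$ as in the definition of $E_{j,T}$ has the following properties.*

*(a) $\sum_{s\le t}d_{i,s}^2\le C\ell$ for all $i$.*

*(b) All but $\tilde O(1)$ periods $s\in(N,t]$ are good, have $J_s=j$, and have $\operatorname{sgn}(v_{i,s}-v_{j,s})=\operatorname{sgn}(j-i)$ for all $i$.*

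*(c) For $N<r\le t$ and all $i$,*
$$
F_{i,r}(c_i)=\sum_{\text{good }s\le r}\Big[(\chi_iz_s+\xi_s)\psi_s+\tfrac12(\chi_iz_s+\xi_s)^2\Big]+B_{i,r}+O(1),\tag{3}
$$
$$
(1-2\theta_j)V_r-2M_r-2\sum_{\text{good }s\le r}z_s\xi_s\ \ge\ \log\frac rN-\frac{Z_{j,r}^2}r-1.\tag{4}
$$

*Proof.* *Step 1: locating the dose.* Take $\bar u$ from Lemma 2 and put $w_s=u_s-\bar u$. With $\Pi$ denoting projection, let
$$
g_i(u)=\Pi_{[0,Y]}\big(a+(\beta_\star-\beta_i)u\big)-\beta_iu .
$$
On $[0,U]$, $g_i(u)$ has the sign of $a-(2\beta_i-\beta_\star)u$. We have $S_{i,t}(a+(\beta_\star-\beta_i)\bar u)\le C\ell$. Lemma 1 therefore gives, for $N<s\le t$,
$$
b_i(v_{i,s}-u_s)=\hat a_{i,s-1}-(H_iu)_s=g_i(\bar u)-(H_iw)_s+O(\sqrt{\ell/s}).\tag{5}
$$

Call $s\in(N,t]$ *typical* if $|w_s|+\max_i|(H_iw)_s|\le1/\ell$. At most $C\ell^3<N$ of these periods are not typical, so some typical period has $J_s=j$. At that period, (5) gives
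$$
\bar u=\Pi_{[0,U]}\big(\bar u+g_j(\bar u)/b_j\big)+o(1).
$$
Without the error term, this equation has the single solution $\mu_j$ in $[0,U]$. By compactness, $\bar u=\mu_j+o(1)$.

At every typical period we now have $0<u_s<U$, and so $u_s=v_{J_s,s}$. Moreover, $g_i(\mu_j)$ has the sign of $j-i$. Thus (5) forces $J_s=j$ and the signs stated in (b).

Some typical $s\in(t/2,t]$ has $|(H_jw)_s|\le C\sqrt{\ell/T}$. There (5) gives $g_j(\bar u)=O(\sqrt{\ell/T})$. Near $\mu_j$, the function $g_j$ is affine with nonzero slope, so $\bar u-\mu_j=O(\sqrt{\ell/T})$. Hence $\sum_{s\le t}(u_s-\mu_j)^2\le C\ell$, and (a) follows.

*Step 2: good periods.* By (a) and Lemma 1, $z_s=\tilde O(s^{-1/2})$ and $z_{s+1}-z_s=\tilde O(1/s)$ for $s\le t$. At typical periods,
$$
(H_ju)_s=\hat a_{j,s-1}=a_j+z_s+\tilde O(s^{-3/4}).
$$
For all but $\tilde O(1)$ periods $s\in(N,t]$, the whole window $[s-\ell^2,s]$ is typical. For such $s$, applying the filter $H_i/H_j$ gives
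$$
(H_iu)_s=(\beta_i/\beta_j)(a_j+z_s)+\tilde O(s^{-3/4}).
$$
Hence $d_{i,s}=\chi_iz_s+\xi_s+\tilde O(s^{-3/4})$, and $s$ is good. This proves (b).

*Step 3: the two expansions.* At a good period, consider the difference between $\Delta_s(d_{i,s})$ and the bracket in (3). It has conditional mean $O(s^{-16/15})$ and conditional variance $O(s^{-6/5})$. It is either conditionally Gaussian or bounded by $CN^{-2/5}$. By the inequalities of Ville and Freedman, its partial sums stay in $[-1,1]$ except with probability $2\exp(-N^{1/5}/C)\le T^{-2}$. This proves (3).

For (4), sum the identity
$$
\frac{Z_{j,s}^2}s-\frac{Z_{j,s-1}^2}{s-1}=-\frac s{s-1}z_s^2+2z_s(\psi_s+d_{j,s})+\frac{(\psi_s+d_{j,s})^2}s\tag{6}
$$
over $N<s\le r$. The last terms sum to $\log(r/N)+o(1)$. This follows from Lemma 1(a), summation by parts, and the bound $\sum_{N<s\le r}|d_{j,s}|/s\le C\sqrt{\ell/N}$.

In the other terms, the periods that are not good contribute $\tilde O(N^{-1/2})$ in total. Replacing $s/(s-1)$ by 1 costs $o(1)$. At good periods, $z_sd_{j,s}=\theta_jz_s^2+z_s\xi_s+O(s^{-16/15})$. Dropping the nonnegative term $Z_{j,N}^2/N$ gives (4). $\blacksquare$

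### A.3. Proof of Proposition 1

Let $h_t=(H_\star u)_t-a$ and $w_t=u_t-\mu_\star$. Define
$$
\phi(h)=\max_{u\in[0,U]}(\mu_\star-u)h\ \ge\ |h|/C .
$$
Suppose $\star$ sets $u_t$, and let $h'=(H_\star u)_t-\hat a_{\star,t-1}$. Then $h'>0$ forces $u_t=0$, and $h'<0$ forces $u_t=U$. Thus $-w_th'=\phi(h')$.

It follows that $-w_th_t\ge\phi(h_t)-C\delta_t$ in every period, where $\delta_t=|\hat a_{\star,t-1}-a|$ if $\star$ sets the dose and $\delta_t=1$ otherwise. We always have $w_th_{t-1}\ge-\phi(h_{t-1})$. Therefore
$$
-\sum_{t\le T}w_t(h_t-\alpha_\star h_{t-1})\ge(1-\alpha_\star)\sum_{t\le T}\phi(h_t)-C\sum_{t\le T}\delta_t-C .
$$

Now $h_t-\alpha_\star h_{t-1}=b_\star f_t+O(\zeta^t)$, where $f=(1-G)^{-1}w$. By causality and Young's convolution inequality,
$$
\sum_{t\le T}w_tf_t=\sum_{t\le T}f_t^2-\sum_{t\le T}f_t(Gf)_t\ge(1-G(1))\sum_{t\le T}f_t^2\ge0 .
$$
The left side of the previous display is therefore at most $C$, which proves the claim. $\blacksquare$

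### A.4. Proof of Proposition 2

**(a)** Here $\xi\equiv0$. Write $\theta=\theta_j$ and $\kappa=\kappa(\theta)$, and work on the intersection of $E_{j,T}$ with the event of Lemma 3.

Hardy's inequality, Lemma 1(a) and Lemma 3(a) give $\sum_i\sum_{r\le t}Z_{i,r}^2/r^2\le C\ell$. Consider those $r\in[T/N,T/4]$ for which $r+1$ has the properties in Lemma 3(b). Their reciprocals sum to at least $\sqrt\ell/2$. One of them therefore satisfies $\max_iZ_{i,r}^2/r\le C\sqrt\ell$. Fix this $r$.

By (M) and Lemma 3(b), there is $i$ such that $\omega_{i,r}\ge c_0\omega_{\star,r}$ and $\beta_j$ lies weakly between $\beta_\star$ and $\beta_i$. Thus $q=\theta/\chi_i\in(0,1]$. Since $F_{\star,r}(a)=0$, Lemma 1(c) gives $F_{i,r}(c_i)\le C\sqrt\ell$. Multiply (3) by $q$ and use $\theta\chi_i\ge\theta^2$. Together with (4), this yields
$$
-\theta M_r-\tfrac12\theta^2V_r-qB_{i,r}\ge-C\sqrt\ell,\qquad(1-2\theta)V_r-2M_r\ge\ell-C\sqrt\ell.\tag{7}
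$$

Choose
$$
(p,\lambda)=\Big(\frac{2-3\theta}{4(1-\theta)},\ \frac\theta2\Big)\ \text{ if }\theta\le\tfrac23,\qquad(p,\lambda)=(0,\ 2\theta-1)\ \text{ if }\theta>\tfrac23 .
$$
In both cases $p\in[0,1]$, $\ p\theta+2\kappa=\lambda$, and $p\theta^2/2-\kappa(1-2\theta)=\lambda^2/2$. Adding $p$ times the first inequality in (7) to $\kappa$ times the second gives
$$
-\lambda M_r-\tfrac12\lambda^2V_r-pqB_{i,r}\ge\kappa\ell-C\sqrt\ell .
$$

For fixed $i$, the exponential of the left side is a supermartingale in $r$. At good periods this holds because $\psi_s$ is sub-Gaussian with proxy 1. At other periods it holds because $\mathbb Ee^{-pq\Delta_s(d)}\le1$ by Jensen's inequality. Ville's inequality and a union bound over $i$ prove (a).

**(b)** We prove this also for tilted readings. Take $j=\star$ in Lemma 3, and suppose that
$$
\chi_i(\chi_i+2\vartheta_s)\ge\eta>0\qquad\text{for all }i\ne\star\text{ and all }s.\tag{8}
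$$
Constants may now depend on $\eta$. Condition (8) holds when there is no tilt. In this case $Z_{\star,s}=W_s$ and $d_{\star,s}=\xi_s=\vartheta_sz_s$.

Fix $\delta=\eta/(4\max_i|\chi_i|)$. Except with probability $CN^{-2}$, the following hold for all $r\le T$ and all $i$:
$$
B_{i,r}\ge-C\sqrt\ell,\qquad|M_r|\le\delta V_r+C\sqrt\ell,\qquad W_r^2/r\le C\sqrt\ell,\qquad F_{\star,N}(a)\le C\sqrt\ell .
$$
The first two follow from Ville's inequality, the third from (1), and the fourth from Lemma 1 with horizon $N$.

Suppose that these bounds, the event of Lemma 3 and $E_{\star,T}$ all hold. Then $B_{\star,t}=F_{\star,N}(a)+\tilde O(N^{-1/2})\le C\sqrt\ell$. Also
$$
Z_{i,t}=W_t+\chi_i\sum_{s\le t}z_s+\tilde O(N)+O(t^{1/3}),
$$
so $Z_{i,t}^2/t\le C\sqrt\ell$. Since $t$ is contested, Lemma 1(c) gives $F_{i,t}(c_i)-F_{\star,t}(a)\le C\sqrt\ell$ for some $i\ne\star$. By (3) and (8),
$$
\chi_iM_t+\tfrac12\eta V_t\le C\sqrt\ell .
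$$
Hence $V_t+|M_t|\le C\sqrt\ell$. At $r=t$, the left side of (4) is then $O(\sqrt\ell)$, while the right side is at least $\ell-C\sqrt\ell$. This is impossible for large $T$. $\blacksquare$

### A.5. Proof of Theorem 1

We keep the notation of Lemma 3 with $j=\star$.

**Lemma 4.** *Suppose $\vartheta_t=\vartheta$ for all large $t$. Almost surely on the event that $J_t=\star$ eventually, we have $u_t\to\mu_\star$ and*
$$
\frac{\sum_{s\le t}(u_s-\mu_\star)^2}{\log t}\to\frac1{\beta_\star^2(1-2\vartheta)},\qquad\frac{F_{i,t}(c_i)}{\log t}\to\frac{(\chi_i+\vartheta)^2}{2(1-2\vartheta)} .
$$

*Proof.* Almost surely $\Omega_T$ holds for all large $T$. Hence, with random constants,
$$
\hat a_{\star,t-1}-a=z_t+O(t^{-2/3}),\qquad z_t=O(t^{-2/5}),\qquad z_{t+1}-z_t=O(t^{-2/3}).
$$

We first show that saturation stops. Let $h_t=(H_\star u)_t-a$ and $I_t=\sum_{s\le t}\zeta^{t-s}|h_s|$. Proposition 1 gives $\sum_{t\le T}|h_t|=o(T)$, so $\liminf I_t=0$. Inverting $H_\star$ gives
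$$
|v_{\star,t}-\mu_\star|\le C\big(I_{t-1}+|\hat a_{\star,t-1}-a|+\zeta^t\big).
$$
For small $\varepsilon$ and large $t$, the bound $I_{t-1}\le\varepsilon$ therefore implies $v_{\star,t}\in(0,U)$. Then $h_t=\hat a_{\star,t-1}-a$, and so $I_t\le\varepsilon$. By induction, $h_t=z_t+O(t^{-2/3})$ for all large $t$. Applying $1/H_\star$ and $H_i/H_\star$ gives
$$
u_t-\mu_\star=z_t/\beta_\star+O(t^{-2/3}),\qquad d_{i,t}=(\chi_i+\vartheta)z_t+O(t^{-2/3}).
$$

Summing (6) gives
$$
\frac{W_t^2}t=\log t+2\sum_{s\le t}z_s\psi_s-(1-2\vartheta)\sum_{s\le t}z_s^2+O(1).
$$
The left side is $o(\log t)$ by (1) and Borel–Cantelli. The martingale strong law gives $\sum z_s\psi_s=o(\sum z_s^2)+O(1)$. Thus $\sum_{s\le t}z_s^2\sim(\log t)/(1-2\vartheta)$, which proves the first limit.

Finally, $F_{i,t}(c_i)$ has compensator $\frac12\sum_{s\le t} d_{i,s}^2+O(1)$. Its martingale part has predictable variation at most $\sum_{s\le t} d_{i,s}^2$. The strong law gives the second limit. $\blacksquare$

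**Proof of (a).** All scenarios are interior. Let $T$ range over large powers of two, and put $D_T=\bigcup_{j\ne\star}E_{j,T}$. Call a dose *wrong* if it is not set by $\star$. We record two facts.

1. Outside $D_T$, at most $mN$ doses in $(T/2,T]$ are wrong. Indeed, if $j\neq\star$ sets more than $N$ of them, the time just before the last one witnesses $E_{j,T}$.
2. Outside $D_{T/2}\cup E_{\star,T}$, no dose in $(T/2,T]$ is wrong. Indeed, by the first fact $\star$ sets at least $N$ doses in $(T/4,T/2]$, so no time in $[T/2,T]$ is contested.

The bounds in Proposition 2 are summable over powers of two. Hence $K<\infty$ almost surely.

Lemma 4 with $\vartheta=0$ gives the stated dispersion of the doses. It also gives $F_{i,t}(c_i)\sim\frac12\chi_i^2\log t\to\infty$ for $i\ne\star$. For any $i$ and any $c\ne c_i$, we have $S_{i,t}(c)\sim t(c-c_i)^2$, so $F_{i,t}(c)\to\infty$ by Lemma 1(b). This is sufficient excitation. $\blacksquare$

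**Proof of (b).** Let $a'=a+(\beta_\star-\beta_1)U$, which lies in $(\beta_1U,Y)$. Consider the deterministic doses that follow the ramp-up and then equal $U$. Let $A$ be the set of reading sequences for which, with these doses,
$$
\hat a_{1,t}>\beta_1U\quad\text{and}\quad\max_{i\ne1}\omega_{i,t}<c_0\omega_{1,t}\qquad\text{for all }t\ge n .
$$
On $A$ the algorithm reproduces these doses, by (M) and because $(H_1u)_t\le\beta_1U$.

Under these doses, the mean readings of the patients $(\star,a)$ and $(1,a')$ differ by an exponentially decaying sequence. The squared Hellinger distances between their marginal laws are therefore summable, and the two product laws are equivalent (Kakutani 1948). In particular, their log likelihood ratio converges. It remains to show that $A$ has positive probability for the patient $(1,a')$, whom we now put in the role of $(\star,a)$.

Work on $\bigcap_{T\ge n}\Omega_T$, which has probability at least $1-C/n$. For large $n$, Lemma 1 gives the first condition in $A$. Let $c_i=a'+(\beta_1-\beta_i)U$ and $d_{i,s}=e_{i,s}(c_i)=O(\zeta^{(s-n)^+})$.

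By (2), richness and Lemma 1(b), $F_{i,n}(c_i)\ge\nu n/C-C\log n$ for $i\ne1$. By Ville's inequality, except with probability $m/n$ we have $F_{i,t}(c_i)\ge F_{i,n}(c_i)-\log n$ for all $i$ and all $t\ge n$.

Suppose that some $t\ge n$ is contested. Lemma 2 gives $\nu n\le C\log t$. By Lemma 1(c) with $T=t$, the function $F_{i,t}$ then has a minimizer $c_i+\delta$ with $\delta=\tilde O(t^{-1/2})$. Since $a'+\delta\in[0,Y]$,
$$
\log\frac{\omega_{1,t}}{\omega_{i,t}}\ge F_{i,t}(c_i+\delta)-F_{1,t}(a'+\delta)=\sum_{s\le t}\big[\rho(\epsilon_s+d_{i,s}-\delta)-\rho(\epsilon_s-\delta)\big].
$$
Each term differs from $\Delta_s(d_{i,s})$ by at most $C\min(|d_{i,s}|,|\delta|)\le C|d_{i,s}\delta|^{1/2}$. The total error is $O(n|\delta|^{1/2})=o(1)$. For every $i\ne1$, the right side is thus at least $\nu n/C-C\log n$. For large $n$ this contradicts the assumption that $t$ is contested.

So $A$ has positive probability. On $A$, the true aPTT tends to $a+\beta_\star U>2a$, and the regret is linear. $\blacksquare$

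### A.6. Proof of Proposition 3

Put the decoy $(j,a_j)$ in the role of the patient, and write $\mathbb P_j$ for its untilted law. Contested times and the events $E_{j,T}$ now refer to this patient. We keep $\star$, $a$ and $\theta=\theta_j$ for the original patient.

*Step 1: the decoy is learned with positive probability.* We claim that there is $t_0$ with
$$
p_0=\mathbb P_j(J_t=j\text{ for all }t>t_0)>0 .
$$

Suppose the ramp-up is rich and some time is contested. Let $t\ge n$ be the first such time, and let $T$ be the power of two with $t\in(T/2,T]$. On $\Omega_T$, Lemma 2 gives $\nu n\le C\ell$, so $n\le N$ when $n$ is large. Scenario $j$ has set every dose in $(n,t]$, so $E_{j,T}$ occurs. By Proposition 2(b), the probability of any contested time is at most $\sum CN(T)^{-2}$, summed over powers of two $T\ge n$. This tends to zero as $n\to\infty$.

Suppose instead that $(2\beta_1-\beta_m)U>a$. If $j>\star$, then $a_j<a$. If $j<\star$, then $a_j+\beta_jU<a+\beta_\star U$. In both cases $(2\beta_1-\beta_j)U>a_j$, so Theorem 1(a) applies to the decoy. This proves the claim.

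*Step 2: tilting.* Choose $\vartheta$ with $0\le\vartheta/\theta<1/2$. Let $\mathbb Q$ be the law of the decoy with tilt $\vartheta_t=\vartheta\mathbf 1\{t>t_1\}$.

For the decoy, $\chi_i=1-\beta_i/\beta_j$. In particular $\chi_\star=-\theta$, and $c_\star=a$. Since $\star$ is adjacent to $j$, every $\chi_i$ with sign opposite to $\theta$ satisfies $|\chi_i|\ge|\theta|>2|\vartheta|$. Hence (8) holds, uniformly in $t_1$.

The laws $\mathbb Q$ and $\mathbb P_j$ agree up to time $t_1$. Suppose that $j$ sets all doses in $(t_0,t]$ but not dose $t+1$, where $t\ge t_1$. For large $t_1$, the event $E_{j,T}$ then occurs for some power of two $T\ge t_1$. Proposition 2(b) gives
$$
\mathbb Q(J_t=j\text{ for all }t>t_0)\ge p_0-\sum_{T=2^r\ge t_1}CN(T)^{-2}.
$$
Fix $t_1$ so that the right side is positive.

*Step 3: changing measure.* The tilt $\xi_t$ is a function of past readings, and the dosing rule is the same under all our laws. The log likelihood ratio of $\mathbb Q$ to $\mathbb P$ on the first $T$ readings is therefore $F_{\star,T}(a)$, computed for the tilted decoy.

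By Lemma 4, $\mathbb Q$-almost surely on the event in Step 2,
$$
a+(H_\star u)_t\to a+\beta_\star\mu_j=2a_j,\qquad \frac{F_{\star,T}(a)}{\log T}\to\Lambda(\vartheta)=\frac{(\theta-\vartheta)^2}{2(1-2\vartheta)} .
$$
Fix $\delta>0$ and regard $y_t=a+(H_\star u)_t$ as a function of the readings. The intersection of the event in the proposition with $\{F_{\star,T}(a)\le(\Lambda(\vartheta)+\delta)\log T\}$ has $\mathbb Q$-probability bounded away from zero for large $T$. Its $\mathbb P$-probability is therefore at least a constant times $T^{-\Lambda(\vartheta)-\delta}$.

If $\theta\le2/3$, let $\vartheta\to\theta/2$, which gives $\Lambda\to\theta^2/(8(1-\theta))$. If $\theta>2/3$, take $\vartheta=1-\theta$, which gives $\Lambda=\theta-1/2$. $\blacksquare$

### A.7. Proofs of Theorem 2 and Corollary 1

**Proof of Theorem 2.** The function $\kappa$ decreases on $(-1,0]$ and increases on $[0,1)$. Hence $\kappa_\star$ is attained at a neighbor of $\star$. Since $a_j\ne a$, Proposition 3 gives both lower bounds.

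For the upper bounds we use the two facts in the proof of Theorem 1(a). Given a large $L$, exclude $D_T$ for all powers of two $T\ge L/4$. Also exclude $E_{\star,T}$ for all powers of two with $N(T)\ge\sqrt L$. By Proposition 2, the excluded events have total probability at most $L^{-\kappa_\star+o(1)}+O(L^{-1}\log L)$.

Let $T_0$ be the power of two in $(L/4,L/2]$. At most $L/2$ doses up to $T_0$ are wrong. After $T_0$, wrong doses occur only in the $O(\log^2L)$ dyadic blocks with $N(T)<\sqrt L$, and each of these contains at most $m\sqrt L$ of them. So $K\le L$, which proves the tail bound.

For the regret, the expected number of wrong doses in $(T/2,T]$ is at most $mN+T\,\mathbb P(D_T)$. Summing over dyadic blocks gives $\mathbb EK_T\le T^{1-\kappa_\star+o(1)}$. Lemma 1 gives $\mathbb E|\hat a_{\star,t}-a|=O(\sqrt{(\log t)/t})$. Since $\kappa_\star<1/2$, Proposition 1 completes the proof. $\blacksquare$

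**Proof of Corollary 1.** The scenario $j=\star+1$ is always interior and has $\theta_j\in(-1,0)$, so $\kappa(\theta_j)<1/16$. If $\beta_j\le(1+h)\beta_\star$, then also $\kappa(\theta_j)<h^2/8$. Proposition 3 gives both lower bounds.

For sharpness, take $m=2$ and $\star=1$. Theorem 2 then applies, and $\kappa_\star\to1/16$ as $\beta_2/\beta_1\to\infty$. $\blacksquare$
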